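# Hypothesis Selection in an Unknown Environment: The Optimal Approximation Factor in Offline Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Offline imitation learning* is the task of choosing a conditional distribution of actions, called a policy, from recorded demonstrations and without access to the process that generates the contexts. We determine the optimal agnostic guarantee for this task in total variation distance. In a known environment, classical hypothesis selection comes within a constant factor of the best policy in a finite class $\Pi$, whatever the horizon $H$. We show that in an unknown environment the optimal factor is exactly $2H$, and exactly $4H-1$ for proper learners. More generally, if some policy in the class has error at most $\eta$, the best achievable error is
$$(1+o(1))\,2H\eta\,\tanh\frac{\ln(1/\eta)}{4H}$$
as $\eta\to0$, uniformly in $H$. The best horizon-free guarantee is therefore $(\frac12+o(1))\,\eta\ln(1/\eta)$, whereas earlier results give $O(\sqrt\eta)$. Our learners attain these bounds up to an additive $\varepsilon$ from $O(\log|\Pi|/\varepsilon^2)$ demonstrations, independently of the horizon.

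## 1 Introduction

*Imitation learning* is used when good behavior is easier to record than to specify, as in driving, medical treatment and dialogue. An expert sees a context and takes an action, the environment produces a new context, and this repeats for $H$ rounds. The learner receives recordings of such episodes and must produce a policy that behaves like the expert. In the *offline* problem it cannot experiment. For example, a hospital may hold records of past treatments but be unable to try candidate treatment rules on patients.

We measure error by the total variation distance between the trajectory distributions of the learner and the expert. This is the largest loss in expected reward over all trajectory rewards with values in $[0,1]$, so it is the natural measure when the reward is unknown. A human expert will rarely belong to the learner's class $\Pi$. We therefore study the *agnostic* setting, where the learner competes with the error $\mathrm{opt}$ of the best policy in $\Pi$.

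Two known results suggest that error $O(\mathrm{opt})$ should be achievable at every horizon:

- If the environment is known, so is the trajectory distribution of each policy. Hypothesis selection then gives error $3\,\mathrm{opt}+\varepsilon$ [Yat85, DL01].
- If the environment is unknown but error is measured in Hellinger distance, a constant factor is again achievable [RBH+25].

The first method needs the probabilities of events under the candidate policies, which an offline learner cannot compute. The second gives only $O(\sqrt{\mathrm{opt}})$ in total variation. To our knowledge, it was open whether a constant factor is possible in total variation when the environment is unknown. We show that it is not, and we find the optimal guarantee.

**Our Contributions**

- **Exact factors.** For every $H$, the optimal factor is $2H$ for arbitrary learners and $4H-1$ for learners that must return a member of $\Pi$. At $H=1$, which is selection among conditional distributions with an unknown context distribution, these are the classical constants $2$ and $3$.
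- **Long horizons.** We determine, up to a factor $1+o(1)$, how the optimal error depends jointly on $H$ and $\mathrm{opt}$. The factor stops growing at $\frac12\ln(1/\mathrm{opt})$, or at $\ln(1/\mathrm{opt})$ for proper learners.
- **Sample complexity.** All upper bounds use $O(\log(2|\Pi|/\delta)/\varepsilon^2)$ trajectories and require no knowledge of $\mathrm{opt}$. The lower bounds hold for every sample size that is independent of the number of contexts.

**Related Work**

The factor $3$ for selection among known distributions is due to Yatracos [Yat85]. It is optimal for proper learners [BKM19, AACS26], while improper learners achieve the optimal factor $2$ [CDSS14, BKM19, BBE+21]. Recent work attains both factors with optimal sample size and nearly linear running time [AAC+26]; see also [KST26, Zou26]. These algorithms sample from the candidates or integrate against them.

Classical analyses of behavior cloning add up errors round by round [RB10]. Combined with hypothesis selection, this approach gives a factor $O(H)$ with a sample size that grows with $H$. Foster, Block and Misra [FBM24] obtained horizon-free guarantees in the realizable case and left open how misspecification interacts with the horizon. Rohatgi et al. [RBH+25] answered the statistical question for Hellinger distance using the $\rho$-estimator [BBS17]. We answer it for total variation.

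Our proofs use several existing techniques. The saddle-point construction of tests follows [GJN15]. The use of minimax to pass any test that the truth passes comes from sequential forecasting [San03, VS05]. Our martingale tail bound is a relative of Dubins's upcrossing inequality [Dub62]. The hard instance uses the classical double-or-nothing example, which shows that martingale transforms [Bur66] are unbounded on $L^1$. To hide it from the learner, we randomize the target independently at many inputs that never repeat, as in the lower bounds of [CDSS14, CMMS24].

## 2 Model

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions. None of our upper bounds depends on their sizes. A *trajectory* is a sequence $\tau=(x_1,a_1,\dots,x_H,a_H)$ in $\Omega=(\mathcal X\times\mathcal A)^H$. A *policy* $\pi$ specifies the distribution of each action given the past. An *environment* $T$ does the same for each context. We identify them with the vectors
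$$\pi(\tau)=\prod_{t=1}^H\pi(a_t\mid x_1,a_1,\dots,x_t),\qquad T(\tau)=\prod_{t=1}^H T(x_t\mid x_1,a_1,\dots,a_{t-1}).$$
The pointwise product $\pi T$ is the distribution of the trajectory. The total variation distance between two policies in $T$ is
$$d_T(\sigma,\pi)=\frac12\sum_\tau|\pi(\tau)-\sigma(\tau)|\,T(\tau)=\sum_\tau(\pi(\tau)-\sigma(\tau))_+\,T(\tau).$$

The learner knows a finite class $\Pi$ of policies. It receives $n$ independent trajectories from $\pi^*T$, where the expert $\pi^*$ and the environment $T$ are arbitrary and unknown. It outputs a policy $\hat\pi$, whose *error* is $d_T(\hat\pi,\pi^*)$. The learner is *proper* if it always outputs a member of $\Pi$. We write
$$\mathrm{opt}=\min_{\pi\in\Pi}d_T(\pi,\pi^*).$$

Call $\eta'$ *achievable at* $(H,\eta)$ if, for every class size and all $\varepsilon,\delta\in(0,1)$, there is a sample size $n$ with the following property. For all $\mathcal X,\mathcal A$ and every class of that size, some learner has error at most $\eta'+\varepsilon$ with probability at least $1-\delta$ whenever $\mathrm{opt}\le\eta$. The learner may be randomized and may know $\eta$. Let $\Phi_H(\eta)$ be the infimum of the achievable values, and define $\Phi_H^{\rm prop}(\eta)$ in the same way for proper learners.

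> **Is $\Phi_H(\eta)=O(\eta)$ uniformly in $H$? If not, how does it depend on $H$ and $\eta$?**

The difficulty is that the learner cannot tell the expert's skill from the environment's luck.

**Example 1.** Each patient $i$ receives a treatment $a\in\{0,1\}$, and the next context records whether the patient recovers. In one world, the doctor chooses at random and 60% of patients recover regardless of treatment. In another, each patient has a fixed, uniformly drawn bit $k_i$ and recovers exactly when $a=k_i$, and the doctor chooses correctly 60% of the time. If no patient appears twice, the records have the same distribution in both worlds. Yet the uniformly random policy imitates the doctor only in the first.

## 3 Main Results

**The Approximation Factor.** We begin with the guarantee for a given horizon. All implied constants in this paper are absolute.

**Theorem 1.** *There are an improper learner and a proper learner that use $n=O(\log(2|\Pi|/\delta)/\varepsilon^2)$ trajectories and, with probability at least $1-\delta$, have errors at most*
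$$2H\cdot\mathrm{opt}+\varepsilon\qquad\text{and}\qquad(4H-1)\cdot\mathrm{opt}+\varepsilon,$$
*respectively.*

The dependence of $n$ on $|\Pi|$ and $\varepsilon$ is optimal already for $H=1$ and a single context; see [AACS26].

**Long Horizons.** The same learners do much better when $H$ exceeds $\ln(1/\mathrm{opt})$. For $c\in(0,1]$, let
$$L(c)=\ln(e^2/c)+\ln\ln(e^2/c).$$

**Theorem 2.** *Set $q=1$ for the improper learner and $q=2$ for the proper learner. With the same sample size, with probability at least $1-\delta$, the error is at most*
$$2qH\eta\,\tanh\frac{L(\eta)}{4H}+O(\eta)+\varepsilon$$
*for every $\eta\in(0,1]$ with $\eta\ge\mathrm{opt}$.*

**Optimality.** Neither theorem can be improved in its leading term.

**Theorem 3.** *As $\eta\to0$, uniformly in $H\ge1$,*
$$\Phi_H(\eta)\ge(1-o(1))\,2H\eta\tanh\frac{\ln(1/\eta)}{4H},\qquad \Phi^{\rm prop}_H(\eta)\ge(1-o(1))\,(4H-1)\eta\tanh\frac{\ln(1/\eta)}{4H}.$$
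*This holds for a class of two Markov policies, a Markov expert, and a Markov environment that is deterministic after the first context.*

**Corollary 4.** *Both bounds in Theorem 3 are equalities up to a factor $1+o(1)$, uniformly in $H$. In particular, the factors $2H$ and $4H-1$ are optimal for every $H$, and*
$$\sup_H\Phi_H(\eta)=\Big(\frac12+o(1)\Big)\eta\ln\frac1\eta,\qquad \sup_H\Phi^{\rm prop}_H(\eta)=(1+o(1))\,\eta\ln\frac1\eta.$$

## 4 Proof Overview

**Separating the Policy from the Environment.** Suppose that $\sigma T$ and $\pi T'$ both explain the data. We would like to conclude that $\sigma$ and $\pi$ are close in a common environment. In Hellinger distance this follows from the cut-and-paste property of communication protocols [BJKS04]. In total variation it fails.

To measure the failure, we write $\pi T'-\sigma T=2(Z+Y)\mu$ for a suitable distribution $\mu$. Here $Z$ is the final value of a martingale that moves only at actions, and $Y$ is the final value of one that moves only at contexts. The data reveal $Z+Y$, but the distance between the policies is governed by $Z$. Extracting $Z$ is a martingale transform, given by an alternating sum of $2H$ conditional expectations.

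**The Hyperbolic Tangent.** The alternating sum of a martingale in $[-1,1]$ is large only if the martingale keeps oscillating. A passage from $-\xi$ to $\xi$ has probability at most $(1-\xi)/(1+\xi)$. Requiring $2H$ passages to have probability $\eta$ gives $\xi=\tanh(\ln(1/\eta)/4H)$. We show that the transform can be truncated near $2H\xi$ at a cost of $O(\eta)$. The transform is also an orthogonal projection, so the resulting statistic has bounded variance. This keeps $H$ out of the sample size.

**From Tests to Learners.** The statistic above depends on $T$ and $T'$. Since $d_T$ is linear in $T$, a minimax argument gives one test that works in all environments. The proper learner returns the policy against which the tests find the least evidence. The improper learner chooses policies against which they find almost none.

**The Hardness of an Unknown Environment.** We construct two policy–environment pairs whose differences nearly cancel. A secret key, as in Example 1, lets an expert produce the same observations in either environment.

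## 5 Algorithms and Proofs

**Notations.** Throughout, $m=2H$. For $c\in(0,1]$, put
$$K(c)=m\tanh\frac{L(c)}{2m}+2,\qquad B(c)=K(c)+1,$$
$$\kappa_0(c)=\min\{2H-1,\,B(c)\},\qquad \kappa(c)=\kappa_0(c)\,e^{cB(c)}.$$
The function $B$ is nonincreasing. Since $\tanh z\le\min\{1,z\}$ for $z\ge0$,
$$B(c)\le\min\{2H+3,\ 5+\ln(1/c)\},\qquad cB(c)\le5,\qquad \kappa(c)=\kappa_0(c)+O(cB(c)^2).\tag{1}$$

A *fiber* is the set of trajectories with a given first context. The *oscillation* of a function on a set is its maximum minus its minimum there. We use three elementary facts.

- **(F1)** Policies form a compact convex subset of $\mathbb R^\Omega$, and so do environments. Indeed, a mixture of policies is implemented by averaging their action probabilities with posterior weights, and the same holds for environments.
- **(F2)** By the chain rule, every distribution on $\Omega$ equals $\sigma T$ for some $\sigma$ and $T$.
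- **(F3)** If $f$ has oscillation at most $\omega$ on every fiber, then $|\mathbb E_{\pi T}f-\mathbb E_{\sigma T}f|\le\omega\, d_T(\sigma,\pi)$. This is because both distributions give the same mass to each fiber.

### 5.1 Learning from Tests

The tests in the next lemma depend only on two policies and a scale, so the learner can construct them.

**Lemma 5.** *There is an absolute constant $C$ with the following property. For every $c\in(0,1]$ and all policies $\sigma,\pi$, there is a function $V=V^c_{\sigma,\pi}:\Omega\to(0,\infty)$ such that, for every environment $T$ and policy $\pi^*$,*
$$\mathbb E_{\pi^*T}[V]\le1+c\,\kappa(c)\,d_T(\sigma,\pi^*),\tag{2}$$
$$\mathbb E_{\pi^*T}[1/V]\le1-c\big(d_T(\sigma,\pi)-\kappa(c)\,d_T(\pi,\pi^*)-Cc\big).\tag{3}$$

The lemma is proved in Section 5.2. Here we derive Theorems 1 and 2 from it.

Let $\varepsilon_0\le1$ be a power of two, to be fixed later. Use the scales $c_k=2^k\varepsilon_0$ for $k=0,\dots,\log_2(1/\varepsilon_0)$, and abbreviate $V^k=V^{c_k}$. Set
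$$R_k=\ln(2^{k+2}|\Pi|/\delta),\qquad n=\lceil R_0/\varepsilon_0^2\rceil.$$
Since $R_k\le2^kR_0$, we have
$$R_k/(nc_k)\le\varepsilon_0\le c_k.\tag{4}$$
Denote the sample by $\tau_1,\dots,\tau_n$.

> **Algorithm (proper case).** Let $\Lambda^k_{\sigma,\pi}=\sum_{r=1}^n\ln V^k_{\sigma,\pi}(\tau_r)$. Output a policy $\sigma\in\Pi$ that minimizes the score
> $$\max_{\pi\in\Pi,\ k}\ \frac{\Lambda^k_{\sigma,\pi}-R_k}{n\,c_k\,\kappa(c_k)}.$$

> **Algorithm (improper case).** Start with weights $w_{\pi,k}=2^{-k-1}/|\Pi|$ for $\pi\in\Pi$. For $r=1,\dots,n$:
>
> 1. Before reading $\tau_r$, choose a finitely supported distribution $\nu_r$ over all policies so that the functions $\bar V_r^{\pi,k}=\mathbb E_{\sigma\sim\nu_r}V^k_{\sigma,\pi}$ satisfy
> $$\sum_{\pi,k}w_{\pi,k}\bar V_r^{\pi,k}(\tau)\le\Big(1+\frac1n\Big)\sum_{\pi,k}w_{\pi,k}\quad\text{for every }\tau\in\Omega.$$
> 2. Multiply each $w_{\pi,k}$ by $\bar V_r^{\pi,k}(\tau_r)$.
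>
> Output the mixture $\hat\pi=\frac1n\sum_r\mathbb E_{\sigma\sim\nu_r}[\sigma]$.

The output is a policy by (F1). To see that Step 1 is possible, let
$$f_\sigma=\frac{\sum_{\pi,k} w_{\pi,k}V^k_{\sigma,\pi}}{\sum_{\pi,k} w_{\pi,k}}\in\mathbb R^\Omega.$$
Suppose no convex combination of these vectors has all coordinates below $1+1/n$. A separating hyperplane then gives a distribution $P$ on $\Omega$ with $\mathbb E_Pf_\sigma\ge1+1/n$ for every $\sigma$. Write $P=\sigma T$ using (F2). For this $\sigma$, inequality (2) with $\pi^*=\sigma$ gives $\mathbb E_Pf_\sigma\le1$, a contradiction.

**Proof of Theorems 1 and 2.** Let $\pi^\dagger\in\Pi$ attain $\mathrm{opt}$, and write $d=d_T$.

*The proper learner.* By (2), (3), independence and Markov's inequality, each of the inequalities
$$\Lambda^k_{\pi^\dagger,\pi}\le nc_k\kappa(c_k)\,\mathrm{opt}+R_k,$$
$$\Lambda^k_{\sigma,\pi^\dagger}\ge nc_k\big(d(\sigma,\pi^\dagger)-\kappa(c_k)\,\mathrm{opt}-Cc_k\big)-R_k$$
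fails with probability at most $e^{-R_k}$. With probability at least $1-\delta$, they hold for all $\sigma,\pi\in\Pi$ and all $k$. The first shows that the score of $\pi^\dagger$, and hence the score of $\hat\pi$, is at most $\mathrm{opt}$. Combining this with the second and with (4) gives, for all $k$,
$$d(\hat\pi,\pi^\dagger)\le2\kappa(c_k)\,\mathrm{opt}+(C+2)c_k.$$

*The improper learner.* The total weight never exceeds $e$. Hence, for every $k$,
$$\prod_r\bar V_r^{\pi^\dagger,k}(\tau_r)\le e\,2^{k+1}|\Pi|.$$
Fix $k$, and let $\Delta_r=\mathbb E_{\sigma\sim\nu_r}d(\sigma,\pi^\dagger)-\kappa(c_k)\,\mathrm{opt}-Cc_k$. By Jensen's inequality and (3),
$$\mathbb E\big[1/\bar V_r^{\pi^\dagger,k}(\tau_r)\ \big|\ \tau_1,\dots,\tau_{r-1}\big]\le1-c_k\Delta_r\le e^{-c_k\Delta_r}.$$
So $\prod_r\big(e^{c_k\Delta_r}/\bar V_r^{\pi^\dagger,k}(\tau_r)\big)$ has expectation at most $1$. Except with probability $2^{-k-1}\delta$, we therefore have
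$$c_k\sum_r\Delta_r\le\ln(e\,2^{k+1}|\Pi|)+\ln(2^{k+1}/\delta)\le2R_k.$$
Take a union bound over $k$, and use (4) and the convexity of $d(\cdot,\pi^\dagger)$. With probability at least $1-\delta$, for all $k$,
$$d(\hat\pi,\pi^\dagger)\le\kappa(c_k)\,\mathrm{opt}+(C+2)c_k.$$

*Choosing the scale.* By the triangle inequality and (1), each learner satisfies
$$d(\hat\pi,\pi^*)\le(q\kappa_0(c)+1)\eta+O\big(c\,(1+B(c)^2\eta)\big)\tag{5}$$
for every $\eta\ge\mathrm{opt}$ and every scale $c\in\{c_k\}$.

For $\eta\in(0,1]$, take the smallest scale $c\ge\eta$. Then $c\le2\eta+\varepsilon_0$ and $B(c)\le B(\eta)$, while $B(\eta)^2\eta=O(1)$ by (1). Thus
$$d(\hat\pi,\pi^*)\le qm\eta\tanh\frac{L(\eta)}{2m}+O(\eta+\varepsilon_0).\tag{6}$$
In particular, the error is at most $C'\eta\ln(e/\eta)+O(\varepsilon_0)$ for an absolute constant $C'$.

Now let $\eta=\mathrm{opt}$. If $\eta>0$ and $H\ge C'\ln(e/\eta)$, the last bound is at most $H\eta+O(\varepsilon_0)$. Otherwise $H^2\eta=O(1)$, so $B(\varepsilon_0)^2\eta=O(1)$, and we apply (5) with $c=\varepsilon_0$. In both cases,
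$$d(\hat\pi,\pi^*)\le\big(q(2H-1)+1\big)\,\mathrm{opt}+O(\varepsilon_0).\tag{7}$$
Choose $\varepsilon_0$ within a factor of two of a sufficiently small constant times $\varepsilon$. Then (7) gives Theorem 1, and (6) gives Theorem 2. ∎

### 5.2 Constructing the Tests

We need a statistic for a given pair of environments, and a tail bound that allows us to truncate it. Let $\mathcal S_c$ be the set of functions
$$S:\Omega\to[-K(c)/2,\ K(c)/2+1]$$
whose oscillation on every fiber is at most $2H-1$. This set is compact and convex.

**Lemma 6.** *For all policies $\sigma,\pi$, environments $T,T'$ and $c\in(0,1]$, there is $S\in\mathcal S_c$ such that*
$$\mathbb E_{\pi T'}S-\mathbb E_{\sigma T}S\ge d_{T'}(\sigma,\pi)-2c,\qquad \mathbb E_{\pi T'}S^2\le9,\qquad \mathbb E_{\sigma T}S^2\le9.$$

**Lemma 7.** *Let $h_1,\dots,h_m$ be a martingale with values in $[-1,1]$, and let $U=\sum_{j=1}^m(-1)^jh_j$. Then $\mathbb E(|U|-K(c))_+\le c$ for every $c\in(0,1]$.*

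**Proof of Lemma 5.** For $S\in\mathcal S_c$, define
$$\Gamma(S;T,T')=\ln\mathbb E_{\sigma T}e^{cS}+\ln\mathbb E_{\pi T'}e^{-cS}+c\,d_{T'}(\sigma,\pi).$$
By (1), $|cS|\le5$. We have $e^z\le1+z+e^5z^2/2$ for $|z|\le5$, and $\ln y\le y-1$. So for each pair $(T,T')$, the function given by Lemma 6 satisfies $\Gamma\le C_1c^2$, where $C_1=2+9e^5$.

The function $\Gamma$ is continuous, convex in $S$ and concave in $(T,T')$. Both domains are compact and convex, so the minimax theorem [Sio58] lets us exchange the minimum over $S$ and the maximum over $(T,T')$. Hence a single $S\in\mathcal S_c$ satisfies $\Gamma(S;T,T')\le C_1c^2$ for all $T,T'$.

Put $V=e^{cS}/\max_T\mathbb E_{\sigma T}e^{cS}$. For every environment $T$,
$$\mathbb E_{\sigma T}V\le1,\qquad \mathbb E_{\pi T}[1/V]\le e^{-c\,d_T(\sigma,\pi)+C_1c^2}\le1-c\,d_T(\sigma,\pi)+Cc^2,$$
where $C$ is an absolute constant.

The denominator of $V$ is an average of values of $e^{cS}$, so $|\ln V|\le cB(c)$. On each fiber, $\ln V$ has oscillation at most $c\kappa_0(c)$. By the mean value theorem, $V$ and $1/V$ have oscillation at most $c\kappa(c)$ on each fiber. Now (F3) gives (2) and (3). ∎

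**Proof of Lemma 6.** Let $\bar\pi=(\pi+\sigma)/2$ and $\bar T=(T+T')/2$. By (F1), $\mu=\bar\pi\bar T$ is a trajectory distribution. We work on its support, and unmarked expectations are under $\mu$. Define
$$Z=\frac{\pi-\sigma}{\pi+\sigma},\qquad Y=\frac{T'-T}{T'+T}.$$
Both take values in $[-1,1]$. Also $\pi T'=(1+Z)(1+Y)\mu$ and $\sigma T=(1-Z)(1-Y)\mu$. Hence both distributions are at most $4\mu$, and
$$\pi T'-\sigma T=2(Z+Y)\mu,\qquad d_{T'}(\sigma,\pi)=2\,\mathbb E[Z_+(1+Y)].\tag{8}$$

For a function $f$, let $f_j$ be its conditional expectation given the first $j$ entries of the trajectory. The operator
$$\mathcal Pf=\sum_{t=1}^H(f_{2t}-f_{2t-1})=\sum_{j=1}^m(-1)^jf_j$$
keeps the martingale increments that occur at actions. It is an orthogonal projection in $L^2(\mu)$, and it annihilates constants.

Since $(1+Z)\mu=\pi\bar T$, the variable $1+Z_j$ is the likelihood ratio of the first $j$ entries under $\pi\bar T$ and $\bar\pi\bar T$. It equals $1$ at $j=1$ and does not change when a context is appended. Similarly, $(1+Y)\mu=\bar\pi T'$, so $Y_j$ does not change when an action is appended. Therefore
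$$\mathcal PZ=Z,\qquad \mathcal PY=0.$$

Let $g=(1-Z)\mathbf 1\{Z>0\}$, which takes values in $[0,1]$, and let $S_0=\mathcal Pg+Z_+$. Because $\mathcal P$ is self-adjoint, (8) gives
$$\begin{aligned}\mathbb E_{\pi T'}S_0-\mathbb E_{\sigma T}S_0&=2\,\mathbb E[gZ]+2\,\mathbb E[Z_+(Z+Y)]\\&=2\,\mathbb E[Z_+(1+Y)]=d_{T'}(\sigma,\pi).\end{aligned}$$
Moreover, $\|S_0\|_2\le\|g-\frac12\|_2+1\le\frac32$. Since $g_m+Z_+=\mathbf 1\{Z>0\}$, we can also write
$$S_0=\mathbf 1\{Z>0\}-g_{m-1}+g_{m-2}-\dots-g_1.$$
Each of these $m$ terms has oscillation at most $1$, and $g_1$ is constant on fibers. So $S_0$ has oscillation at most $2H-1$ on each fiber.

Let $S$ be $S_0$ clipped to $[-K(c)/2,\,K(c)/2+1]$. Outside the support of $\mu$, give $S$ a value that it already takes in the same fiber, or $0$ if there is none. Then $S\in\mathcal S_c$. Both required second moments are at most $4\,\mathbb ES_0^2\le9$.

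Finally, apply Lemma 7 to $h_j=2g_j-1$, for which $U=2\mathcal Pg$. We have $|S-S_0|\le\frac12(|U|-K(c))_+$, so $\mathbb E|S-S_0|\le c/2$. By (8), clipping changes the difference of expectations by at most $4\,\mathbb E|S-S_0|\le2c$. ∎

**Proof of Lemma 7.** Write $s=\ln(e^2/c)\ge2$, so that $L=L(c)=s+\ln s$. Set
$$\xi=\tanh\frac L{2m},\qquad\lambda=\frac2{1-\xi^2},\qquad\varphi(y)=\frac Lm+\lambda(y-\xi).$$
The line $\varphi$ is tangent to $y\mapsto\ln\frac{1+y}{1-y}$ at $\xi$. The latter function has derivative at most $\lambda$ on $[-\xi,\xi]$, so
$$\varphi(y)\le\ln\frac{1+y}{1-y}\qquad\text{for }|y|\le\xi.\tag{9}$$
Define
$$\Psi(y)=\begin{cases}1+y,&-1\le y\le\xi,\\(1-y)e^{\varphi(y)},&\xi\le y\le1.\end{cases}$$
The two pieces have the same value and derivative at $\xi$. The second piece has second derivative $\lambda e^{\varphi(y)}(\lambda(1-y)-2)\le0$. Hence $\Psi$ is concave, and $1-|y|\le\Psi(y)\le2$. We claim that
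$$\Psi(-y)\,e^{\varphi(y)}\le\Psi(y)\qquad\text{for all }y\in[-1,1].\tag{10}$$
For $y\ge\xi$ this is an equality, and for $|y|\le\xi$ it is (9). For $y\le-\xi$ it follows from $\varphi(y)+\varphi(-y)=2\varphi(0)\le0$.

Let $\theta=1-1/s$. Put $y_j=\theta(-1)^jh_j$ for $j\le m$, and $y_{m+1}=-y_m$. Given the past, $y_{j+1}$ has mean $-y_j$. By Jensen's inequality and (10),
$$\Psi(y_j)\exp\Big(\sum_{i<j}\varphi(y_i)\Big),\qquad j=1,\dots,m+1,$$
is a supermartingale. It starts at a value at most $2$, and $\Psi(y_{m+1})\ge1/s$. Since $\sum_{i\le m}\varphi(y_i)=L+\lambda(\theta U-m\xi)$, we obtain
$$\mathbb E\,e^{\lambda\theta(U-m\xi/\theta)}\le2se^{-L}=2c/e^2.$$

Now $m\xi\le L/2\le s$, so $m\xi/\theta=m\xi+m\xi/(s-1)\le K(c)$. Also $\lambda\theta\ge1$. It follows that
$$\mathbb E(U-K(c))_+\le\mathbb E\,e^{\lambda\theta(U-K(c))}\le2c/e^2.$$
The same bound holds for $-U$. Adding the two completes the proof, since $4/e^2<1$. ∎

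### 5.3 Proof of Theorem 3

Let $\ell=\ln(1/\eta)$ and $\zeta=1/\ell$. Take $\eta$ small enough that $\zeta\le1/4$ and $4\eta\le\zeta^2$. Choose rational numbers $u>0$ and $\rho\in(0,1)$ with
$$2(1-\zeta)\eta\le u\le2\eta,\qquad 2\eta/\zeta\le\rho^m\le4\eta/\zeta.$$
Then $u\rho^{-m}\le\zeta$ and $\rho^m\le\zeta$. By concavity of $\tanh$ on $[0,\infty)$,
$$\xi:=\frac{1-\rho}{1+\rho}=\tanh\frac{\ln(1/\rho)}2\ge\Big(1-\frac{\ln(4\ell)}\ell\Big)\tanh\frac\ell{2m}.\tag{11}$$
Since $m\tanh(\ell/2m)$ increases with $m\ge2$, we have $m\xi\ge1$ for all small $\eta$, uniformly in $H$.

**The bits.** Under a reference distribution $Q_0$, the bits $b_1,\dots,b_m$ are independent. The first is fair, and each of the others equals $1$ with probability $\rho$. Write $\mathbb E_0$ for expectation under $Q_0$. Set $G_0=0$ and
$$G_j=(2b_1-1)\,\rho^{-(j-1)}\,b_2\cdots b_j\qquad(1\le j\le m).$$
This is a martingale with $\mathbb E_0|G_m|=1$.

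For $v\in\{u,-u\}$, let $Q_v=(1+vG_m)Q_0$. This is a distribution with full support. Its conditional probabilities satisfy
$$\frac{Q_v(b_j\mid b_{<j})}{Q_0(b_j\mid b_{<j})}=\frac{1+vG_j}{1+vG_{j-1}}.$$
Let $O_v$ be the product of these ratios over odd $j$, and $N_v$ the product over even $j$. Thus $O_vN_v=1+vG_m$. Let $M$ be a common denominator of all conditional probabilities of $Q_u$ and $Q_{-u}$.

**The worlds.** The context in round $t$ is $(i,b_1,\dots,b_{2t-2})$. The identifier $i$ is drawn uniformly from $\{1,\dots,D\}$ at the start of the episode. An action is a pair $(b_{2t-1},y_t)\in\{0,1\}\times\mathbb Z_M$.

A world consists of a value $v\in\{u,-u\}$ and a key $(k_{i,t})\in\mathbb Z_M^{D\times H}$. In this world,
$$b_{2t}=1\iff\big((y_t+k_{i,t})\bmod M\big)<M\cdot Q_v(b_{2t}=1\mid b_{<2t}).$$
This rule determines the next context. For $t=H$ it defines a bit $b_m$ that is never displayed.

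The expert draws $b_{2t-1}$ and a desired value of $b_{2t}$ according to $Q_0$. It then chooses $y_t$ uniformly among the values that produce the desired bit.

The class is $\Pi=\{\pi_u,\pi_{-u}\}$. The policy $\pi_{v'}$ draws $b_{2t-1}$ from $Q_{v'}(\cdot\mid b_{<2t-1})$ and draws $y_t$ uniformly. The class does not depend on the world.

In a world with value $v$, the bits have distribution $O_{v'}N_vQ_0$ under $\pi_{v'}$, and distribution $Q_0$ under the expert. In both cases, given $i$ and the bits, the $y_t$ are independent and uniform on the same sets. Hence
$$d(\pi_{v'},\pi^*)=\tfrac12\,\mathbb E_0|O_{v'}N_v-1|.\tag{12}$$
Taking $v'=v$ gives $\mathrm{opt}\le u/2\le\eta$.

**The sample does not reveal $v$.** Fix any sample size $n$, and draw the key uniformly. With probability at least $1-n^2/D$, the sampled identifiers are distinct. Condition on this event. The expert's choice of $y_t+k_{i,t}$ is independent of the key, and each key entry is used at most once. So the sample consists of the identifiers, bits drawn from $Q_0$, and independent uniform values $y_t$. Its distribution does not depend on $v$. The key entries of unseen identifiers remain uniform and independent of the sample.

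**Proper learners.** For one of the two values of $v$, a proper learner outputs $\pi_{-v}$ with probability at least $(1-n^2/D)/2$. This exceeds $1/3$ for large $D$, and it then does so for some fixed key. Flipping $b_1$ shows that the resulting error (12) is the same for both values of $v$. Therefore
$$\Phi_H^{\rm prop}(\eta)\ge\tfrac12\,\mathbb E_0|O_{-u}N_u-1|.\tag{13}$$

**Arbitrary learners.** Fix the sample, the output $\hat\pi$, and an unseen identifier $i$. Average over the key entries of $i$. Under $\hat\pi$, the bits $b$ and the values $y$ then have probability
$$\prod_{t=1}^H\hat\pi(b_{2t-1},y_t\mid i,b_{<2t-1},y_{<t})\ \prod_{t=1}^HQ_v(b_{2t}\mid b_{<2t}).$$
Summing over $y$, the bits have distribution $FN_vQ_0$, where $F\ge0$ does not depend on $v$.

For each key, the bits are a function of the trajectory, and their distribution under the expert is $Q_0$. By data processing and convexity, the error at identifier $i$, averaged over its key entries, is at least $\frac12\mathbb E_0|FN_v-1|$.

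For $p\ge p'>0$, we have
$$|Fp-1|+|Fp'-1|\ge\frac{p'}p|Fp-1|+|Fp'-1|\ge1-\frac{p'}p.$$
So the expected error, averaged over $v$ and the key, is at least
$$\Big(1-\frac{n^2}D\Big)\Big(1-\frac nD\Big)\cdot\frac14\,\mathbb E_0\big[1-e^{-|\ln(N_u/N_{-u})|}\big].$$
A learner that achieves $\eta'$ has expected error at most $\eta'+\varepsilon+\delta$ in every world. Letting $D\to\infty$ and then $\varepsilon,\delta\to0$ gives
$$\Phi_H(\eta)\ge\tfrac14\,\mathbb E_0\big[1-e^{-|\ln(N_u/N_{-u})|}\big].\tag{14}$$

**Evaluating the bounds.** Let $J$ be the largest index with $G_J\ne0$, and put $w=u\rho^{-(J-1)}\le\zeta$. Then
$$\mathbb E_0[w\,\mathbf 1\{J=j\}]=\begin{cases}u(1-\rho),&j<m,\\u,&j=m.\end{cases}$$
Consequently,
$$\mathbb E_0w^2\le\zeta u\big((m-1)(1-\rho)+1\big)\le3\zeta um\xi.\tag{15}$$

By definition,
$$\ln N_v=\sum_{j=1}^m(-1)^j\ln(1+vG_j),\qquad\ln O_v=-\sum_{j=1}^{m-1}(-1)^j\ln(1+vG_j).$$
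The remainders $vG_j-\ln(1+vG_j)$ lie in $[0,w^2]$. They increase with $j$ up to $J$ and vanish afterwards. An alternating sum of increasing nonnegative terms is at most its last term in absolute value. So replacing each logarithm by $vG_j$ changes either sum by at most $w^2$, whatever the value of $m$.

Let $\alpha_j=(1-(-\rho)^j)/(1+\rho)\in[0,1]$. Summing the geometric series gives $|u\sum_{j\le m}(-1)^jG_j|=w\alpha_J$. It follows that
$$1-e^{-|\ln(N_u/N_{-u})|}=2w\alpha_J+O(w^2),$$
$$|O_{-u}N_u-1|=O(w^2)+\begin{cases}2w\alpha_J,&J<m,\\w\,|2\alpha_m-1|,&J=m.\end{cases}$$
Since $\sum_{j=1}^{m-1}(-\rho)^j\le0$ and $m$ is even,
$$(1-\rho)\sum_{j<m}\alpha_j\ge(m-1)\xi,\qquad\alpha_m\ge\xi,\qquad2\alpha_m-1\ge\xi-2\zeta.$$
Substitute these estimates into (13) and (14), and use (15) and $m\xi\ge1$. This gives
$$\Phi_H(\eta)\ge(1-O(\zeta))\,\frac u2\,m\xi,\qquad\Phi_H^{\rm prop}(\eta)\ge(1-O(\zeta))\,\frac u2\,(2m-1)\xi.$$
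The theorem now follows from (11), $u/2\ge(1-\zeta)\eta$ and $m=2H$. ∎

### 5.4 Proof of Corollary 4

Let $\ell=\ln(1/\eta)$. If $H\le\sqrt\ell$, then $\tanh(\ell/4H)=1-o(1)$, so Theorem 1 matches Theorem 3.

If $H>\sqrt\ell$, then $H\tanh(\ell/4H)\ge\sqrt\ell\tanh(\sqrt\ell/4)\to\infty$. The $O(\eta)$ term in Theorem 2 is therefore negligible, and so is the difference between $4H$ and $4H-1$. By concavity,
$$\tanh\frac{L(\eta)}{4H}\le\frac{L(\eta)}\ell\tanh\frac\ell{4H}=(1+o(1))\tanh\frac\ell{4H}.$$
So Theorem 2 matches Theorem 3 in this range.

Fixing $H$ and letting $\eta\to0$ shows that the factors $2H$ and $4H-1$ are optimal. Finally, the suprema over $H$ of $2H\tanh(\ell/4H)$ and $(4H-1)\tanh(\ell/4H)$ are $\ell/2$ and $\ell$, respectively. ∎

## 6 Discussion

Our results measure what knowledge of the environment is worth under misspecification. With it, a proper learner achieves the factor $3$. Without it, the factor is $4H-1$, and at long horizons it is about $\ln(1/\mathrm{opt})$. No number of demonstrations that is independent of the number of contexts closes this gap.

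Two questions remain. First, our upper bounds are statistical. The tests solve convex problems over the whole trajectory space, and the improper learner may output a history-dependent policy. We do not know whether all of our guarantees can be attained in time polynomial in $H$, $|\Pi|$, $|\mathcal A|$ and $1/\varepsilon$.

Second, total variation protects against every bounded trajectory reward. For a restricted class of rewards, both the error and the benchmark become smaller. It would be interesting to determine the optimal factor as a function of that class.

## References

[AAC+26] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[AACS26] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? COLT 2026. arXiv:2509.03734.

[BBE+21] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. FOCS 2021.

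[BBS17] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

[BKM19] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT 2019.

[Bur66] D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics*, 1966.

[CDSS14] S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. NeurIPS 2014.

[CMMS24] L. Cohen, Y. Mansour, S. Moran, H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

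[Dub62] L. E. Dubins. Rises and upcrossings of nonnegative martingales. *Illinois Journal of Mathematics*, 1962.

[FBM24] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS 2024.

[GJN15] A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.

[KST26] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[RB10] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.

[RBH+25] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. COLT 2025.

[San03] A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 2003.

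[Sio58] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

[VS05] V. Vovk, G. Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 2005.

[Yat85] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[Zou26] L.-Y. Zou. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.
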